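# Sharp Risk Audits Under a Shared Weak-Label Channel: A Matrix Product, Not a Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evaluation of a fixed predictor from weak labels when the label channel is unknown but is the same in every covariate stratum, as the class-conditional noise model asserts. If each stratum may have its own channel, linear programs give sharp risk bounds and root-$n$ honest intervals. We determine what a sharp audit costs once the channel is shared, with $k$ classes and an arbitrarily small noise bound $\eta$.

Honest intervals can always approach the sharp interval at rate $n^{-\alpha}$ with $\alpha=2^{-O(k^2)}$. At some laws no honest interval does better than $\alpha=2^{-\Omega(k^2)}$. The sharp interval can be computed in time $\Lambda^{O(k^2)}$ on inputs of length $\Lambda$, and under the Exponential Time Hypothesis even deciding point identification takes time $\Lambda^{\Omega(k^2)}$. The same construction shows that the exponent $k^2$ in Moitra's algorithm for exact nonnegative matrix factorization is optimal. Finally, a linear program exploits the shared channel to resolution $10\eta^2$ in the weak laws, while resolution $\eta^2/25$ is NP-hard to reach.

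## 1 Introduction

An evaluator who has only weak labels needs an assumption linking them to the clean ones. The usual assumption is class-conditional noise: given the clean label, the weak label is independent of the covariates (Natarajan et al., 2013; Patrini et al., 2017). The channel itself is rarely known. Often one can defend only a bound, such as "no class is mislabeled more than 5% of the time." How much data and computation does it take to report everything these assumptions imply about the clean risk?

Anonymous (n.d.) develops such an audit when each stratum $s$ has its own channel $K_s$. The weak law $r_s$ confines the clean posterior $p_s$ to the observed fiber

$$K_sp_s=r_s. \tag{1.1}$$

If each channel column lies in a known polytope, a change of variables makes (1.1) linear. The sharp bounds are then values of linear programs, and they are Lipschitz in the weak laws. Class-conditional noise asserts more:

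$$Kp_s=r_s\quad\text{for all }s,\text{ with one }K. \tag{1.2}$$

The stratum-wise interval remains valid under (1.2), but it ignores what one stratum reveals about the channel in another. That information can turn an interval into a point.

This paper determines the price of using it. When class $a$ can be mistaken for $b$, and $b$ for $c$, the inverse channel contains a product of two unknown confusion matrices. Strata can impose arbitrary linear inequalities on the rows of this product. We show that one product can carry order $k^2$ separate nonlinear operations, the same order as the number of channel entries.

**Contributions.** The main contribution is a pair of matching upper and lower bounds for the sharp audit under (1.2). First, the worst-case exponent of honest inference is $2^{-\Theta(k^2)}$ (Theorems 5.2 and 5.3). In particular, an honest interval can be forced to overshoot the sharp one by $\eta/24$ until the sample size is doubly exponential in $k^2$. Second, under the Exponential Time Hypothesis (ETH), the running time is $\Lambda^{\Theta(k^2)}$ (Theorem 4.1). Two further results accompany these. The ETH lower bound of Arora et al. (2012) for exact nonnegative matrix factorization improves from exponent $\Omega(k)$ to the optimal $\Omega(k^2)$ (Corollary 4.2). And the resolution at which sharing can be exploited in polynomial time is $\Theta(\eta^2)$, attained by a linear program (Theorems 6.1 and 6.2).

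**Scope.** The predictor, strata and target weights are fixed, and the channel is restricted by a sensitivity set. The lower bounds in Sections 4 and 5 use only 0–1 loss and a bound on the noise rate.

## 2 Setup

Clean and weak labels take $k$ values. There are $m$ strata, with weak laws $r_s\in\Delta_k$, loss vectors $L_s\in[0,1]^k$ and known target weights $q\in\Delta_m$. Under covariate shift across strata, the clean target risk is

$$R(p)=\sum_s q_sL_s^\top p_s. \tag{2.1}$$

Fix a rational $\eta\in(0,1/4]$ and put $\rho=\eta/(1-\eta)$. Let $\mathcal B_\eta$ be the set of column-stochastic $k\times k$ matrices with $K(y,y)\ge1-\eta$ for all $y$. A *sensitivity set* is a set $\mathcal K\subseteq\mathcal B_\eta$ that confines each column to a polytope. A *model* is a pair $(K,p)$ with $K\in\mathcal K$ and all $p_s\in\Delta_k$.

For $\epsilon\ge0$, the *shared fiber at resolution $\epsilon$* and its risk interval are

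$$\Gamma_\epsilon(r)=\{\text{models }(K,p):\ \|Kp_s-r_s\|_1\le\epsilon\text{ for all }s\},\qquad \mathcal I_\epsilon(r)=\operatorname{conv}\{R(p):(K,p)\in\Gamma_\epsilon(r)\}. \tag{2.2}$$

We assume that $\Gamma_0(r)$ is nonempty. The *sharp interval* is $\mathcal I=\mathcal I_0(r)$, and the risk is *point identified* if $\mathcal I$ is a point. A stratum with $q_s=0$ still matters, because it constrains $K$.

In the $\ell_1$ operator norm, $\|K-I\|\le2\eta$ and hence $\|K^{-1}\|\le2$. It follows that $\mathcal I$ has length at most $2\eta$, and that

$$\|K^{-1}r_s-p_s\|_1\le2\epsilon\quad\text{on }\Gamma_\epsilon(r). \tag{2.3}$$

We call $K$ *compatible* with a vector $v\ge0$ if $K^{-1}v\ge0$, and compatible with an instance if it is compatible with every $r_s$.

**Example 2.1 (Sharing can identify the risk).** Take $k=2$, $\mathcal K=\mathcal B_\eta$, 0–1 loss, and weak laws $(1,0)$, $(0,1)$ and $(1/2,1/2)$. Put all target mass on the third stratum. The stratum-wise interval is $[(1-\rho)/2,(1+\rho)/2]$. With a shared channel, the first two strata bound both error rates by $\epsilon/2$ on $\Gamma_\epsilon(r)$. Thus $\mathcal I=\{1/2\}$, and $\mathcal I_\epsilon(r)$ has length $O(\epsilon)$.

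## 3 What a Shared Fiber Can Encode

Both main lower bounds pass through the following systems.

**Definition 3.1 (Row program).** A *row program of order $d$* consists of:

- twelve unknown $d\times d$ matrices $U_1,\dots,U_{12}$ with entries in $[0,B]$, for a rational $B\ge1$;
- at most twelve equations of the form $U_a=U_bU_c$;
- a list of rational linear inequalities, each of which is *row-local*: for some $i$, it involves only the $i$th rows of the matrices.

The *output* $t$ is the upper-left entry of $U_1$ and must lie in $[0,1]$. A *$\xi$-near solution* meets all these requirements, except that it may violate one listed inequality by at most $\xi$.

An equality counts as two inequalities, so any matrix can be fixed to a constant.

**Proposition 3.2 (Encoding).** *From a row program of order $d$ one can construct, in polynomial time, weak laws on $k=234d+2$ classes, a predictor, two distinguished strata, and a number $\beta\in[\eta/6,\eta/2]$. Writing $E_1,E_2$ for the clean 0–1 errors on the distinguished strata, the following hold.*

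*(i) Every compatible $K\in\mathcal B_\eta$ has $E_1\in[0,\eta]$ and $E_2\ge1-\eta$. The identity channel is compatible and has $E_1=\eta$. If $E_1<\eta$, then $E_2=1-\beta t$ for the output $t$ of some solution.*

*(ii) Every $\xi$-near solution with output $t$ gives a model with $K\in\mathcal B_\eta$, $E_1=0$ and $E_2=1-\beta t$. Its weak laws equal the constructed ones in all but at most one stratum, where the total variation distance is at most $\xi$.*

Diagonal matrices give a row program $d$ independent products. The next lemma gives it $d^2$ squares, at the cost of cross terms that we can control.

**Lemma 3.3 (Many squares from few products).** *Let $M,\lambda>0$ be rational, and let $C$ be a nonnegative rational $2d\times2d$ matrix. Let $x=(x_{ij})_{0\le i,j<d}$ range over $[0,M]^{d\times d}$, extended by zero to all other indices. One can construct in polynomial time a row program of order $2d$ that does not use $U_1$ and whose solutions are otherwise parametrized by $x$. In it, $x_{ij}$, $(Cx)_{ij}$ and*

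$$z_{ij}=x_{ij}^2+\sum_{g\ne0}\lambda^{g^2}\,x_{i,j+g}\,x_{i-g,j+g} \tag{3.1}$$

*are linear functions of the $i$th rows.*

For the computational bound we make $\lambda$ small. For the statistical bound we order the variables so that each cross term contains a later, much smaller variable.

## 4 The Complexity of Identification

Let $\Lambda$ be the bit length of a rational input $(r,L,q,\mathcal K)$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of real polynomial systems. It contains NP.

**Theorem 4.1 (Time for a sharp audit).**

*(i) The sharp interval can be computed exactly in time $\Lambda^{O(k^2)}$.*

*(ii) Deciding whether point identification fails is $\exists\mathbb R$-complete.*

*(iii) Under ETH there is $c>0$ such that, for every sufficiently large fixed $k$, point identification cannot be decided in time $O(\Lambda^{ck^2})$.*

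*The lower bounds hold for $\mathcal K=\mathcal B_\eta$ and 0–1 loss, under the promise that $\mathcal I$ is either $\{\eta\}$ or $[0,\eta]$.*

By the promise, approximating the endpoints to within $\eta/3$ is equally hard.

The *nonnegative rank* of a nonnegative matrix is the least inner dimension of a factorization into two nonnegative matrices. For fixed $k$, whether it is at most $k$ can be decided in time $\Lambda^{O(k^2)}$ (Moitra, 2016).

**Corollary 4.2 (Exact nonnegative matrix factorization).** *Under ETH there is $c>0$ such that, for every sufficiently large fixed $k$, no algorithm decides in time $O(\Lambda^{ck^2})$ whether a nonnegative rational matrix of rank $k$ and bit length $\Lambda$ has nonnegative rank $k$.*

## 5 Honest Inference Under a Shared Channel

We observe $n$ independent weak labels in each stratum, with empirical laws $\widehat r_s$. Fix $\delta\in(0,1/4]$. A random interval $\mathcal C$ is *honest* if it contains $R(p)$ with probability at least $1-\delta$ under every model. Define its *excess*, and the modulus of the instance, by

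$$\operatorname{exc}(\mathcal C)=\sup_{a\in\mathcal C}\operatorname{dist}(a,\mathcal I),\qquad \omega(\epsilon)=\operatorname{exc}(\mathcal I_\epsilon(r)). \tag{5.1}$$

The empty set has excess zero.

**Definition 5.1 (Shared confidence-fiber interval).** Put

$$\widehat{\mathcal C}=\mathcal I_{\epsilon_n}(\widehat r),\qquad \epsilon_n=\sqrt{2\log(2^km/\delta)/n}. \tag{5.2}$$

**Theorem 5.2 (Attainable rate).**

*(i) With probability at least $1-\delta$, we have $\mathcal I\subseteq\widehat{\mathcal C}$ and $\operatorname{exc}(\widehat{\mathcal C})\le\omega(2\epsilon_n)$. In particular, $\widehat{\mathcal C}$ is honest.*

*(ii) Either $\omega$ vanishes near zero, or $\omega(\epsilon)\sim a\epsilon^\alpha$ as $\epsilon\downarrow0$, with $a>0$ and rational $\alpha\ge2^{-Ck^2}$. The constant $C$ is absolute.*

*(iii) If every entry of every $r_s$ is at least $\kappa>0$, then every honest interval has excess at least $\omega\big(\sqrt{\kappa/(8mn)}\big)$ with probability at least $3/4-\delta$.*

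So $\widehat{\mathcal C}$ has the optimal rate at each positive law, and its exponent is bounded below regardless of the number of strata. The bound in (ii) comes from general real algebraic geometry. The next theorem shows that label noise attains it.

**Theorem 5.3 (Unavoidable rate).** *There is an absolute $c>0$ such that, for every sufficiently large $k$, there is an instance with $\mathcal K=\mathcal B_\eta$, 0–1 loss and bit length polynomial in $k$ with the following property. For every $n\ge1$ and every honest interval $\mathcal C$,*

$$\mathbb P\left\{\operatorname{exc}(\mathcal C)\ge\frac{\eta}{12}\,n^{-2^{-ck^2}}\right\}\ge\frac34-\delta. \tag{5.3}$$

*The same bound holds for a sensitivity set that specifies each diagonal entry of $K$ exactly, and in that case the risk is point identified.*

The excess in (5.3) is at least $\eta/24$ for all $n\le2^{2^{ck^2}}$. By comparison, the naive weak-label risk is within $\eta$ of the truth, up to root-$n$ sampling error. Point identification can therefore improve an honest report by only a constant factor until the sample is doubly exponentially large.

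## 6 How Far a Linear Program Can Go

The product of confusion matrices enters the inverse channel at order $\eta^2$. At coarser resolutions, sharing can be used at the cost of a linear program. Let $\mathcal L_\epsilon(r)$ be the range of $R(p)$ subject to

$$K\in\mathcal K,\qquad p_s\in\Delta_k,\qquad \|p_s+Kr_s-2r_s\|_1\le\tfrac32\epsilon+4\eta^2\quad\text{for all }s. \tag{6.1}$$

These constraints are polyhedral in $(K,p)$.

**Theorem 6.1 (A linear audit that uses sharing).** *For every $r$ and $\epsilon\ge0$,*

$$\mathcal I_\epsilon(r)\subseteq\mathcal L_\epsilon(r)\subseteq\mathcal I_{3\epsilon+10\eta^2}(r). \tag{6.2}$$

*Consequently $\mathcal L_{\epsilon_n}(\widehat r)$ is honest, and its excess is at most $\omega(4\epsilon_n+10\eta^2)$ with probability at least $1-\delta$.*

In Example 2.1, this reduces the population width from order $\eta$ to order $\eta^2$.

**Theorem 6.2 (The resolution $\eta^2$ is optimal).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every input $(r,L,q,\mathcal K)$, an interval $\mathcal L$ with*

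$$\mathcal I\subseteq\mathcal L\subseteq\mathcal I_{\eta^2/25}(r)+[-\eta/25,\eta/25]. \tag{6.3}$$

*This holds even if each class has known accuracy and at most two possible wrong labels.*

## 7 Related Work

**Weak labels and partial identification.** Observed fibers and confidence fibers are due to Anonymous (n.d.), and Definition 5.1 is the shared-channel form of that construction. Molinari (2008) formulates misclassification bounds as optimization problems over the channel. Finkelstein et al. (2021) give linear programs for a range of measurement-error assumptions. Other work identifies a shared channel under extra conditions such as anchor points, irreducibility or scattered posteriors (Patrini et al., 2017; Katz-Samuels et al., 2019; Li et al., 2021). We impose none of these.

**Nonnegative factorization.** Equation (1.2) is a constrained nonnegative factorization. Exact factorization is NP-hard (Vavasis, 2009) and $\exists\mathbb R$-complete (Shitov, 2016; see also Dobbins et al., 2019). Theorem 4.1(ii) shows that this persists arbitrarily close to the identity channel. Arora et al. (2012) obtain the exponent $\Omega(k)$ under ETH from the hardness of $k$-SUM (Pătraşcu and Williams, 2010). We also reduce from a sum problem, but fit order $k^2$ summands into dimension $k$. To our knowledge, no lower bound with a superlinear exponent was known. The weights $\lambda^{g^2}$ in Lemma 3.3 come from Strassen's (1987) degeneration of matrix multiplication to independent scalar products.

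**Moduli and error bounds.** Theorems 4.1(i) and 5.2 apply standard tools: quantifier elimination, the modulus method of Donoho and Liu (1991), and effective Łojasiewicz bounds (see Basu and Mohammad-Nezhad, 2024). Chains of repeated powers are the classical source of extreme Łojasiewicz exponents (Kollár, 1999). The new step in Theorem 5.3 is to realize a chain of length $\Omega(k^2)$ with only $k$ classes.

## 8 Limitations and Broader Impact

The lower bounds are worst-case statements, and their constants are not optimized. The endpoints of $\mathcal I$ are semialgebraic in $r$, so for $\mathcal K=\mathcal B_\eta$ the asymptotic rate is root-$n$ at almost every law. The upper bounds cover square channels with $\eta\le1/4$. Theorem 6.2 uses sensitivity sets smaller than $\mathcal B_\eta$.

In practice, an auditor who is willing to assume a shared channel can report the interval from (6.1). If the noise depends on the stratum, that interval can lose coverage, whereas the stratum-wise interval does not rely on sharing.

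## 9 Reproducibility Statement

Appendix A contains the proofs and states the external results they use. No claim depends on a numerical experiment.

## References

M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *Journal of the ACM*, 69(1), 2022.

Anonymous. Target-risk identification and honest inference from weak labels: The observed fiber, not the row space. Manuscript under review, n.d.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum of Mathematics, Sigma*, 12, 2024.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

M. G. Dobbins, A. Holmsen, and T. Miltzow. A universality theorem for nested polytopes. arXiv:1908.02213, 2019.

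D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

N. Finkelstein, R. Adams, S. Saria, and I. Shpitser. Partial identifiability in discrete data with measurement error. In *UAI*, 2021.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *Journal of Machine Learning Research*, 20, 2019.

J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38, 1999.

X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. In *ICML*, 2021.

A. Moitra. An almost optimal algorithm for computing nonnegative rank. *SIAM Journal on Computing*, 45(1), 2016.

F. Molinari. Partial identification of probability distributions with misclassified data. *Journal of Econometrics*, 144(1), 2008.

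N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, 2013.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, 2017.

Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*, 20(3), 2009.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical Report HPL-2003-97R1, 2003.

## A Proofs

We specify a stratum by a nonzero vector $v\ge0$. Its weak law is $v/\|v\|_1$.

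### A.1 Proof of Proposition 3.2

**Step 1: two doubly stochastic matrices.** Put $d'=26d$, $N=3d'$ and $\theta=1/(d'B)$. Write $U=[U_1|\cdots|U_{12}]$. Introduce a second unknown $U'$ of the same shape, and a $d\times d$ unknown $W_e$ for each product equation $e$. Form

$$G^0=\theta\begin{pmatrix}I&I\\W_1&I\\W_2&I\\ \vdots&\vdots\end{pmatrix},\qquad H^0=\begin{pmatrix}\frac t2e_1&\theta U&0\\0&0&\theta U'\end{pmatrix}, \tag{A.1}$$

and extend both by zeros to size $d'\times d'$. With $W_0=I$, block row $e$ of $G^0H^0$ contains $\theta^2W_eU$ and $\theta^2U'$.

Let $G,H$ be doubly stochastic $N\times N$ matrices, viewed as $3\times3$ arrays of $d'\times d'$ blocks. Impose the following constraints.

- $G_{[13]}=0$ and $H_{[21]}=0$. These imply $(GH)_{[11]}=G_{[11]}H_{[11]}$.
- $G_{[11]}$ and $H_{[11]}$ have the form (A.1), where $U$ has entries in $[0,B]$ and $t\le1$ is its upper-left entry.
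- $U$ satisfies the listed inequalities.
- $U=U'$. If equation $e$ reads $U_a=U_bU_c$, then $W_e=U'_b$ and $W_eU_c=U'_a$.

Each scalar constraint involves either one row of $H$, or one row of $G$ and the same row of $GH$. So each is a combination of inequalities of the two forms

$$(Ha)_i\le b,\qquad\qquad (Ga-GHa')_i\le b. \tag{A.2}$$

Any pair $(G,H)$ satisfying them yields a solution with output $t=2H_{11}$.

Conversely, take a $\xi$-near solution. The entries of $G^0$ and $H^0$, other than $t/2$, are at most $1/d'$. The first row of $H^0$ sums to at most $1/2+12/26$, and its first column sums to $t/2$. Hence all row and column sums are at most one. For any nonnegative square matrix $A$ with this property,

$$\begin{pmatrix}A&I-\operatorname{diag}(A\mathbf 1)\\ I-\operatorname{diag}(A^\top\mathbf 1)&A^\top\end{pmatrix}$$

is doubly stochastic. Place this extension of $G^0$ on block indices $\{1,2\}$ and that of $H^0$ on $\{1,3\}$. Put the identity on the remaining diagonal block of each. The resulting *canonical pair* violates at most one inequality (A.2), by at most $\xi$.

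Since $G\mathbf 1=H\mathbf 1=\mathbf 1$, we may add multiples of $\mathbf 1$ to $a'$ and then to $a$, adjusting $b$, without changing any slack. We therefore assume $a,a',b\ge0$ and $\min_ja_j\ge\max_ja'_j$.

**Step 2: layered channels.** Split $k=3N+2$ classes into layers $V_0=\{0\}$, $V_1=\{1\}$, and $V_2,V_3,V_4$ of size $N$. Define a channel $K(G,H)$ as follows. Class $0$ is always labeled correctly. A class in $V_\ell$, $\ell\ge1$, is labeled correctly with probability $1-\eta$ and otherwise receives a label in $V_{\ell-1}$. The wrong label is drawn from the corresponding column of $H$ when $\ell=4$, and of $G$ when $\ell=3$.

Write $v=(v_0,\dots,v_4)$ by layers. The solution of $K(G,H)u=v$ is $u_0=w_0$ and $u_\ell=w_\ell/(1-\eta)$ for $\ell\ge1$, where

$$w_4=v_4,\quad w_3=v_3-\rho Hw_4,\quad w_2=v_2-\rho Gw_3,\quad w_1=v_1-\rho\mathbf 1^\top w_2,\quad w_0=v_0-\rho w_1. \tag{A.3}$$

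Compatibility means $w\ge0$.

To *pad* a coordinate of $v$ is to set it to one plus the total mass of $v$ on higher layers. If $0\le w\le v$ on those layers, then (A.3) gives $0\le w\le v$ at the padded coordinate.

**Step 3: the strata.** We use five types.

(a) For each class $y\in V_\ell$, take $v_\ell=e_y$, take zero on higher layers, and pad all lower layers.

(b) For $\ell=1,\dots,4$, take $v=(1-\eta)\pi_\ell+\eta\pi_{\ell-1}$, where $\pi_\ell$ is uniform on $V_\ell$. This equals $K(G,H)\pi_\ell$.

(c) For each inequality $(Ha)_i\le b$, take $v_4=a$ and $v_3(i)=\rho b$, and pad all other coordinates. Then $w_3(i)=\rho\,(b-(Ha)_i)$.

(d) For each inequality $(Ga-GHa')_i\le b$, take $v_4=a'$, $v_3=\rho a$ and $v_2(i)=\rho^2b$, and pad all other coordinates. Then $w_3=\rho(a-Ha')\ge0$ and $w_2(i)=\rho^2(b-(Ga-GHa')_i)$.

(e) With $j^*=2d'+1$, take one stratum with

$$v_4=e_1,\quad v_3=\rho(e_1+e_{j^*}),\quad v_2=\rho^2\Big(\frac1{d'}\sum_{i\le d'}e_i+e_{d'+1}+e_{j^*}\Big),\quad v_1=3\rho^3,\quad v_0=3\rho^4.$$

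Its mass $\mu$ lies in $[(1+\rho)^2,3]$. Define

$$\beta=\frac{\rho}{2(1-\eta)\mu}=\frac{\eta(1+\rho)^2}{2\mu}\in[\eta/6,\eta/2].$$

The first distinguished stratum is type (b) with $\ell=1$, where we predict class $1$. The second is (e), where we predict class $j^*$ of $V_3$. The predictor is arbitrary elsewhere.

**Step 4: proof of (ii).** Let $(G,H)$ be the canonical pair. The channel $K(G,H)$ is compatible with the strata (a) and (b), and it gives $E_1=0$.

For (e), the canonical pair has $He_1=\frac t2e_1+(1-\frac t2)e_{j^*}$ and $\rho^2G(e_1+e_{j^*})\le v_2$. Hence $w\ge0$ and $w_3(j^*)=\rho t/2$, so $E_2=1-\beta t$.

A stratum (c) or (d) is compatible exactly when its inequality holds. If one inequality fails, raise $v_3(i)$ or $v_2(i)$ until the corresponding coordinate of $w$ is zero. The increase is at most $\xi$, and the existing padding still suffices. Since $\|v\|_1\ge1$, the weak law moves by at most $\xi$ in total variation.

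**Step 5: proof of (i).** Let $K\in\mathcal B_\eta$ be compatible. Say that a stratum *uses* a class if its clean posterior gives that class positive mass. The column of a used class is supported in the support of the stratum. In particular, the class itself lies in that support, because $K(y,y)>0$.

We first show by induction on $\ell$ that the column of $y\in V_\ell$ is supported on $y$ and the lower layers. Stratum (a) for $y$ can use only $y$ and lower classes. By induction the lower classes never produce label $y$. So the stratum uses $y$, which proves the claim.

Put $\sigma=K(0,1)\in[0,\eta]$. On the first distinguished stratum, $p(1)(1-\sigma)=1-\eta$, so

$$E_1=\frac{\eta-\sigma}{1-\sigma}\in[0,\eta]. \tag{A.4}$$

This equals $\eta$ exactly when $\sigma=0$, as for the identity channel, which is always compatible. On stratum (e), $p(j^*)\le r(j^*)/(1-\eta)=2\beta\le\eta$. Hence $E_2\ge1-\eta$.

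Now suppose $E_1<\eta$, so $\sigma>0$. We treat $\ell=2,3,4$ in turn, knowing that each column of $V_{\ell-1}$ puts mass on $V_{\ell-2}$. For $\ell=2$ this is the condition $\sigma>0$.

Stratum (b) for $\ell$ vanishes outside $V_\ell\cup V_{\ell-1}$, so it uses only classes of $V_\ell$. It uses all of them, since within $V_\ell$ only class $y$ produces label $y$. The column of each $y\in V_\ell$ is therefore supported on $\{y\}\cup V_{\ell-1}$. The mass on $V_\ell$ gives $\sum_yp(y)K(y,y)=1-\eta$, which forces every $K(y,y)=1-\eta$ and then $p=\pi_\ell$. Thus each of these columns puts mass $\eta$ on $V_{\ell-1}$, and the matrix of wrong-label distributions maps $\pi_\ell$ to $\pi_{\ell-1}$.

It follows that $K$ agrees with some $K(G,H)$, with $G,H$ doubly stochastic, except possibly in column $1$. The formulas for $w_4,w_3,w_2$ do not involve that column. The strata (c) and (d) therefore enforce (A.2), which yields a solution with output $t=2H_{11}$. Finally, compatibility with (e) forces $He_1$ to be supported on $\{1,j^*\}$. So $w_3(j^*)=\rho H_{11}$ and $E_2=1-\beta t$. $\square$

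We may add classes that occur in no weak law. They are never used, and the proof is unchanged. The construction is thus available for every $k\ge234d+2$.

### A.2 Proof of Lemma 3.3

Index rows and columns by $0,\dots,2d-1$. Unspecified entries are constrained to be zero. Store $x$, the constant $C$ and the product $Cx$ in three matrices.

We first move each $x_{ij}$ from row $i$ to row $d+j$. Define $S$ by the row-local equations $S_{i,d+j-i}=x_{ij}$. Let $V$ be the constant Vandermonde matrix $V_{ab}=\zeta_a^b$, with $\zeta_a=(a+1)/(2d)$. Introduce an unknown $T$, the products $VS$ and $VT$, and the row-local equations

$$(VT)_{ac}=\zeta_a^c\,(VS)_{ac}\quad\text{for all }a,c.$$

Read each column as the coefficient vector of a polynomial in $\zeta$. The equations say that column $c$ of $T$ agrees at the $2d$ nodes with $\zeta^c$ times column $c$ of $S$. Both polynomials have degree below $2d$, because $S_{ic}\ne0$ implies $i+c<2d$. They are therefore equal. So $T_{d+j,d+j-i}=x_{ij}$, and all other entries of $T$ vanish.

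The equations

$$P_{i,d+j}=\lambda^{(i+j)^2}x_{ij},\qquad Q_{d+j,i+j}=\lambda^{-2j(i+j)}\,T_{d+j,d+j-i}$$

are row-local. Introduce the product $PQ$. For $l=i+j$,

$$\lambda^{l^2-2il}(PQ)_{il}=\sum_{j'}\lambda^{(i+j'-l)^2}x_{ij'}\,x_{l-j',j'}=z_{ij},$$

where the last step substitutes $j'=j+g$.

We have used four products and eleven matrices: $x,C,Cx,S,T,V,VS,VT,P,Q,PQ$. They are nonnegative, and a bound $B$ of polynomial bit length holds for all $x\in[0,M]^{d\times d}$. $\square$

### A.3 Proof of Theorem 4.1

We use the following case of quantifier elimination (Basu et al., 2006, Theorem 14.16).

> **(QE)** Consider an existential formula with $v$ quantified real variables, at most two free variables, and $h\ge2$ polynomials of degree at most two. It is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(v)}$. For integer coefficients of bit length $b$, that formula can be computed in time $h^{O(v)}b^{O(1)}$.

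**(i)** The attainable risks are the numbers $a$ such that

$$\exists K,A:\quad K\in\mathcal K,\quad KA=I,\quad Ar_s\ge0\text{ for all }s,\quad a=\sum_sq_sL_s^\top Ar_s. \tag{A.5}$$

Here $\mathbf 1^\top Ar_s=1$ holds automatically. There are $2k^2$ quantified variables. Apply (QE), isolate the roots of the resulting univariate polynomials, and evaluate the formula at and between the roots. This takes time $\Lambda^{O(k^2)}$.

For the lower bounds, apply Proposition 3.2 and put all target mass on the first distinguished stratum. Then $\mathcal I=[0,\eta]$ if the row program is solvable, and $\mathcal I=\{\eta\}$ otherwise. It remains to show that solvability is hard.

**(ii)** Two copies of (A.5) with different risks show membership in $\exists\mathbb R$. For hardness we use the $\exists\mathbb R$-complete problem ETR-INV (Abrahamsen et al., 2022). It asks whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a solution $x\in[1/2,2]^d$.

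Store $x$ in the first row of $W=e_1x^\top$. Every row of the product $(\mathbf 1e_1^\top)W$ equals $x^\top$, so $F=xe_1^\top$ is defined by row-local equations. Then $FW=xx^\top$. Each ETR-INV equation is now row-local.

**(iii)** Under ETH, the sparsification lemma (Impagliazzo et al., 2001) gives $\gamma'>0$ such that 3-SAT with $h$ clauses cannot be solved in time $O(2^{\gamma'h})$. The textbook reduction to Subset Sum produces $O(h)$ integers of $O(h)$ bits. Hence, for some $\gamma>0$, Subset Sum on $\nu$ positive integers of $O(\nu)$ bits cannot be solved in time $O(2^{\gamma\nu})$.

Fix a large $k$ and put $d=\lfloor(k-2)/468\rfloor$. Take a Subset Sum instance with target $\tau$ and total sum $M$. Divide the integers into $d^2$ groups, indexed by $(i,j)$, each of size at most $\lceil\nu/d^2\rceil$. Let $S_{ij}$ be the set of subset sums of group $(i,j)$.

Apply Lemma 3.3 with $\lambda=1/(4d^3M^2)$ and with $C$ the all-ones matrix. Add the constraints $x_{ij}\le\max S_{ij}$, the constraint $\sum_j(Cx)_{0j}=\tau$, and

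$$z_{ij}-(a+b)x_{ij}+ab\ge0\quad\text{for all consecutive elements }a<b\text{ of }S_{ij}. \tag{A.6}$$

All of these are row-local. By (3.1), $0\le z_{ij}-x_{ij}^2\le d\lambda M^2$.

If a subset sums to $\tau$, let $x_{ij}\in S_{ij}$ be its contribution from group $(i,j)$. Then $(x_{ij}-a)(x_{ij}-b)\ge0$ for consecutive $a<b$, so the program is solvable.

Conversely, take a solution. If $x_{ij}\notin S_{ij}$, it lies between consecutive elements $a<b$, and (A.6) gives $(x_{ij}-a)(b-x_{ij})\le d\lambda M^2$. The larger factor is at least $1/2$, so $x_{ij}$ is within $2d\lambda M^2=1/(2d^2)$ of $S_{ij}$. Rounding every entry changes the total by at most $1/2$. The rounded total is an integer, so it equals $\tau$.

For fixed $d$, the program has bit length $2^{\nu/d^2}\nu^{O(1)}$. The audit instance is therefore constructed in time, and has length, $O(2^{C_1\nu/d^2})$ for an absolute $C_1$. An algorithm with running time $O(\Lambda^{ck^2})$ would solve Subset Sum in time $O(2^{C_1(1+ck^2)\nu/d^2})$. Since $k/d$ is bounded, this is $O(2^{\gamma\nu})$ when $c$ is small and $k$ is large, a contradiction. $\square$

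### A.4 Proof of Corollary 4.2

Use the weak laws of Section A.1, omitting stratum (e). Define the injective linear map

$$\Phi(v)=\Big(v,\ \big((1-\eta)\mathbf 1^\top v-v(y)\big)_{y\ne0}\Big),$$

and let $\mathsf M$ have columns $\Phi(r_s)$. Every stratum has $r_s(y)\le1-\eta$ for $y\ne0$. This is immediate for type (b), and the other types put at least half their mass on class $0$. So $\mathsf M\ge0$. The strata (a) form a triangular basis, so $\mathsf M$ has rank $k$.

If the program is solvable, the columns of $K(G,H)$ have nonnegative images under $\Phi$. These images and the posteriors give a nonnegative factorization of inner dimension $k$.

Conversely, suppose such a factorization exists. Its left factor has the same column space as $\mathsf M$. After rescaling, its columns are the images under $\Phi$ of $k$ probability vectors. These vectors have mass at most $1-\eta$ on each $y\ne0$, and their convex hull contains every $r_s$.

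Stratum (a) for $y$ requires a vector that is positive at $y$ and supported on $y$ and the lower layers. Different classes require different vectors. This labels all $k$ vectors as the columns of a channel $K$ with positive diagonal.

Stratum (b) for $\ell$ can use only classes in $V_\ell\cup V_{\ell-1}$. Their columns put mass $K(y,y)\le1-\eta$ and mass zero on $V_\ell$, respectively. The stratum has mass exactly $1-\eta$ there. So it uses precisely the classes of $V_\ell$, and each has $K(y,y)=1-\eta$. As in Step 5, $K=K(G,H)$ with $G,H$ doubly stochastic, and the program is solvable.

The reduction in Section A.3(iii) now applies. To reach every large rank, take a direct sum with an identity matrix, which raises the rank and the nonnegative rank equally. $\square$

### A.5 Proof of Theorem 5.2

**(i)** Weissman et al. (2003) give $\mathbb P(\|\widehat r_s-r_s\|_1>\epsilon)\le2^ke^{-n\epsilon^2/2}$. So with probability at least $1-\delta$, all strata have $\|\widehat r_s-r_s\|_1\le\epsilon_n$. On this event $\Gamma_0(r)\subseteq\Gamma_{\epsilon_n}(\widehat r)\subseteq\Gamma_{2\epsilon_n}(r)$.

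**(ii)** The function $\omega$ is semialgebraic, and it tends to zero at zero by compactness. By Puiseux expansion, it either vanishes near zero or is asymptotic to $a\epsilon^\alpha$ with $a>0$ and rational $\alpha>0$. It remains to bound $\alpha$.

For $\epsilon\ge0$, define

$$\psi(\epsilon)=\max\Big\{\sum_sq_sL_s^\top K^{-1}r_s:\ K\in\mathcal K,\ K^{-1}r_s\ge-\epsilon\mathbf 1\text{ for all }s\Big\}-\max\mathcal I.$$

Compactness gives $\psi(\epsilon)\to0$. By (2.3), $\max\mathcal I_\epsilon(r)-\max\mathcal I\le\psi(2\epsilon)+2\epsilon$.

As in (A.5), the set $\{(\epsilon,u):\epsilon\ge0,\ u\le\psi(\epsilon)\}$ is defined by a quadratic existential formula with $2k^2$ quantified variables. By (QE), it is described by the signs of finitely many nonzero polynomials of degree at most $D=2^{O(k^2)}$. Each point $(\epsilon,\psi(\epsilon))$ is a boundary point, so one of these polynomials vanishes there.

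Take any one of them and divide out the largest power of $\epsilon$. This gives a polynomial $P$ with $P(0,u)=u^jg(u)$, where $j\le D$ and $g(0)\ne0$. Near the origin, $P(\epsilon,u)=u^jg(u)+O(\epsilon)$. So its zeros there satisfy $|u|^D\le|u|^j=O(\epsilon)$. Since there are finitely many polynomials, $\psi(\epsilon)=O(\epsilon^{1/D})$. The lower endpoint is treated in the same way, and hence $\alpha\ge1/D$.

**(iii)** Put $\epsilon=\sqrt{\kappa/(8mn)}$. Choose a model in $\Gamma_\epsilon(r)$ whose risk is at distance $\omega(\epsilon)$ from $\mathcal I$. In each stratum, the $\chi^2$ divergence of its weak law from $r_s$ is at most $\epsilon^2/\kappa$. The Kullback–Leibler divergence between the two sample laws is thus at most $mn\epsilon^2/\kappa=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. An honest interval therefore contains this model's risk with probability at least $3/4-\delta$ under $r$. $\square$

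### A.6 Proof of Theorem 5.3

Put $d=\lfloor(k-2)/468\rfloor$ and $J=d^2$, so that $J\ge ck^2$ for an absolute $c>0$. Apply Lemma 3.3 with $M=\lambda=1$ and with the shift matrix $C$ for which $(Cx)_{ij}=x_{i+1,j}$.

List the pairs $(i,j)$ in lexicographic order, and write $x_{(l)},z_{(l)}$ for the entries at the $l$th pair. Add the row-local constraints

$$t=4d\,x_{(1)},\qquad z_{(l)}\le x_{(l+1)}\quad(1\le l<J),\qquad z_{(J)}\le0. \tag{A.7}$$

**Exact solutions.** The choice $x=0$ is a solution. Since $z_{(l)}\ge x_{(l)}^2$, backward induction shows that every solution has $x=0$ and $t=0$.

**Near solutions.** Given $t\in(0,1]$, put $x_{(1)}=t/(4d)$ and $x_{(l+1)}=2x_{(l)}^2$. This sequence is decreasing, and $2x_{(l)}=(t/(2d))^{2^{l-1}}$.

Every cross term of (3.1) has a factor whose index is later than $(i,j)$ or out of range. For $g>0$ this factor is $x_{i,j+g}$, and for $g<0$ it is $x_{i-g,j+g}$. There are at most $d$ nonzero cross terms. Hence, for $l<J$,

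$$z_{(l)}\le x_{(l)}^2+d\,x_{(1)}x_{(l+1)}\le\tfrac12x_{(l+1)}+\tfrac14x_{(l+1)}.$$

For $l=J$ all cross terms vanish. So only the last inequality in (A.7) fails, and it fails by

$$\xi=x_{(J)}^2\le\tfrac14\,t^{2^J}. \tag{A.8}$$

**The audit instance.** Apply Proposition 3.2 and put target mass $1/2$ on each distinguished stratum. The instance has bit length polynomial in $k$, and $R=(E_1+E_2)/2$.

A compatible channel with $E_1=\eta$ has $E_2\ge1-\eta$. One with $E_1<\eta$ has $E_2=1$, because every solution has output zero. In both cases $R\ge1/2$. The zero solution attains this value, so $\min\mathcal I=1/2$.

Given $n$, take $t=n^{-2^{-J}}$. By (A.8), $\xi\le1/(4n)$. Proposition 3.2(ii) supplies a model with risk

$$\frac12-\frac{\beta t}{2}\le\frac12-\frac{\eta}{12}\,n^{-2^{-ck^2}}.$$

Its weak laws differ from $r$ in only one stratum, so its sample law is within $n\xi\le1/4$ of the true one in total variation. An honest interval contains this risk with probability at least $3/4-\delta$ under $r$. This proves (5.3).

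Finally, let the sensitivity set prescribe the diagonal of $K(G,H)$, which is the same for all $G,H$. The zero solution and the near solutions remain admissible. Every compatible channel now has $\sigma=\eta$ in (A.4). Hence $E_1=0$, $E_2=1$ and $\mathcal I=\{1/2\}$, and the same argument applies. $\square$

### A.7 Proof of Theorem 6.1

Suppress $s$, and put $a=\|Kp-r\|_1$ and $b=\|p+Kr-2r\|_1$. The identity

$$(Kp-r)-(p+Kr-2r)=(K-I)(p-r)$$

gives $|a-b|\le2\eta\|p-r\|_1$. Since $\|Kp-p\|_1$ and $\|Kr-r\|_1$ are at most $2\eta$, we also have $\|p-r\|_1\le2\eta+\min(a,b)$. Using $\eta\le1/4$,

$$b\le\tfrac32a+4\eta^2,\qquad a\le\tfrac32b+4\eta^2.$$

The first inequality gives the left inclusion in (6.2). Under (6.1), the second gives $a\le\frac94\epsilon+10\eta^2$, which is the right inclusion. The statements about $\widehat r$ follow on the event used in Section A.5(i). $\square$

### A.8 Proof of Theorem 6.2

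Take a 3-SAT formula with three distinct literals in each clause. The classes and their admissible columns are as follows.

- Two classes $\mathsf T$ and $\mathsf F$ are always labeled correctly.
- There is a class $\ell$ for each literal, and one extra class $o$ of the same kind. Its column is $(1-\eta)e_\ell+\eta(y_\ell e_{\mathsf T}+(1-y_\ell)e_{\mathsf F})$, with unknown $y_\ell\in[0,1]$.
- There is a class $i$ for each variable, whose literals are $i^+$ and $i^-$. Its column is $(1-\eta)e_i+\eta(x_{i^+}e_{i^+}+x_{i^-}e_{i^-})$, with unknown $(x_{i^+},x_{i^-})\in\Delta_2$.

There are three kinds of strata. For each we compute $u=K^{-1}v$.

- For variable $i$, take $v=e_i+\rho(e_{i^+}+e_{i^-})+\rho^2e_{\mathsf F}$, of mass at most $2$. The only coordinate of $u$ that can be negative is $u(\mathsf T)=-\rho^2(y_{i^+}x_{i^-}+y_{i^-}x_{i^+})$.
- For a clause, let $Q$ consist of its three literals and $o$. Take $v=\sum_{\ell\in Q}e_\ell+4\rho e_{\mathsf T}+3\rho e_{\mathsf F}$, of mass at most $7$. The only coordinate that can be negative is $u(\mathsf F)=\rho(\sum_{\ell\in Q}y_\ell-1)$.
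- The target stratum is $v=e_o+\rho e_{\mathsf T}+\rho e_{\mathsf F}$, where we predict $\mathsf T$. It is compatible with every admissible channel, and its 0–1 risk is $1-\eta(1-y_o)/(1+\eta)$.

Taking $y_o=1$ and all other $y_\ell=0$ shows that $\Gamma_0(r)$ is nonempty.

If the formula is satisfiable, set $x_\ell=y_\ell$ to the truth value of each literal in a satisfying assignment, and set $y_o=0$. This channel is compatible, so $\min\mathcal I\le1-\frac45\eta$.

Suppose the formula is unsatisfiable. Put $c=1/25$ and take any model in $\Gamma_{c\eta^2}(r)$. By (2.3), every coordinate of $K^{-1}v$ is at least $-2c\eta^2\|v\|_1$. Since $\rho\ge\eta$ and $\eta\le1/4$, the variable and clause strata give

$$\min(y_{i^+},y_{i^-})\le4c,\qquad \sum_{\ell\in Q}y_\ell\ge1-14c\eta\ge1-4c.$$

For each variable, declare a literal with the smaller $y$ to be false. Some clause then has three false literals, so $1-y_o\le16c$. By (2.3) again, the risk is at least $1-16c\eta-2c\eta^2\ge1-17c\eta$.

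An interval satisfying (6.3) thus has lower endpoint at most $1-0.8\eta$ when the formula is satisfiable, and at least $1-0.72\eta$ when it is not. Computing it in polynomial time would decide 3-SAT. $\square$
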